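# A Short Proof of the Subdifferential Rule for the Sublevel-Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot and Zălinescu proved that, at points where two functions take the same value, the harmonic sum of their lower subdifferentials lies in the lower subdifferential of their sublevel-convolution. They obtained equality when one function is a norm, the other has infimum zero, and the two points realize the convolution without being local minimizers. We derive both results from the additivity of support functions, with no calculus on product spaces. The argument needs only positive homogeneity and nonnegativity in place of the norm. It also yields their inclusion for incident derivatives, under their other hypotheses, without quasiconvexity. A companion formula of theirs for unequal values is shown to be false, and a corrected form is proved.

*Keywords:* harmonic sum, incident derivative, lower subdifferential, sublevel-convolution, support function

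*Mathematics Subject Classification:* 26B25, 49J52, 90C26

## 1. Introduction

The aim of this note is to give an elementary proof of the rule of Penot and Zălinescu [5] for the lower subdifferential of the sublevel-convolution $h:=f\Diamond g$, where
$$h(w):=\inf\{f(x)\vee g(y)\mid x+y=w\}$$
and $\vee$ denotes the maximum. No statement of [5] is labelled a theorem. We regard this rule ([5] Prop. 3.23 and Cor. 3.25) as its main result, since the abstract singles out the operation and the longest section leads up to the rule. For convex functions a rule of this kind was known before (see [7]).

The only proof of the nonconvex rule that we know is the one in [5], where Cor. 3.25 rests on eleven earlier statements. These treat performance functions, linear changes of variables, maxima on product spaces and quasi-inverses. We use none of them. The identity
$$[h<t]=[f<t]+[g<t]\qquad(t\in\mathbb R),\tag{1.1}$$
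which is immediate from the definition, turns the rule into a question about two functions $F,G$ of one variable $s>0$. Namely, is the inequality $F(s)+G(s)\ge s$ equivalent to
$$F(s)\ge\lambda s,\qquad G(s)\ge(1-\lambda)s$$
for some constant $\lambda\in[0,1]$? One implication is an addition. The other is a subtraction, provided $F,G$ are nonnegative and $G$ is linear.

The tool is not new. Support functions of sublevel sets go back at least to Crouzeix [1], and Volle [8] studied a conjugation which changes the sublevel-convolution into a sum (see also [7]). Our contribution is to express every set occurring in the rule through these functions. The passage to the limit in Lemma 2.1(ii) and the argument for Theorem 3.2(i) are adapted from [5], where the value of $\lambda$ for a norm can also be found. No result from the literature is needed in the proofs.

Section 2 introduces $F$ and $G$ and records the easy rules for subdifferentials of normal type. Section 3 contains the main theorem, whose proof uses only Lemmas 2.1 and 3.1. The last two sections cover the other two propositions of [5] on the sublevel-convolution. Section 4 deals with increasing functions of the norm. There one assertion, the first equality of [5] Prop. 3.24(iii), turns out to be false; we give a counterexample and a substitute. Section 5 obtains the rule for incident derivatives from the main theorem, with no use of Crouzeix's decomposition or of convex calculus.

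## 2. Profiles and normal cones

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$, and $f,g:X\to\overline{\mathbb R}$ are finite at $x_0,y_0$ respectively. We set
$$h:=f\Diamond g,\qquad w_0:=x_0+y_0,\qquad r:=f(x_0)\vee g(y_0),$$
so that $h(w_0)\le r$. We agree that $\inf\emptyset=\infty$ and $\infty+(-\infty)=\infty$. For $C\subset X$ we write
$$N(C,x_0):=\{w^*\in X^*\mid\langle x_0-x,w^*\rangle\ge0\ \ \forall x\in C\}.$$

Given $w^*\in X^*$, we call *profile* of $f$ at $x_0$ the function
$$F(s):=\inf\{\langle x_0-x,w^*\rangle\mid f(x)<r-s\},\qquad s>0.$$
The profiles $G$ of $g$ at $y_0$ and $H$ of $h$ at $w_0$ are defined likewise, with the same $w^*$ and $r$. A profile is nondecreasing, and $F(0_+)=\inf\{\langle x_0-x,w^*\rangle\mid f(x)<r\}$. Hence
$$F\ge0\iff w^*\in N([f<r],x_0).\tag{2.1}$$
If $x_0$ is not a local minimizer of $f$, then $x_0\in\operatorname{cl}[f<r]$.

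**Lemma 2.1.**

(i) *One has $H=F+G$.*

(ii) *If $x_0\in\operatorname{cl}[f<r]$, $y_0\in\operatorname{cl}[g<r]$ and $H\ge0$, then $F(0_+)=G(0_+)=0$. In particular $F,G\ge0$.*

**Proof.** (i) Take the infimum of $\langle w_0-\cdot\,,w^*\rangle$ over both sides of (1.1), with $t=r-s$.

(ii) Continuity of $w^*$ gives $F(0_+)\le0$ and $G(0_+)\le0$. By (i), their sum is $H(0_+)\ge0$. □

For completeness we include [5] Prop. 2.8. Its original proof is already short and ours is essentially the same; it is not used later. Put
$$\partial^\circledast f(x_0):=N([f<f(x_0)],x_0),\qquad\partial^\nu f(x_0):=N([f\le f(x_0)],x_0).$$
The Greenberg–Pierskalla subdifferential $\partial^*f(x_0)$ [2] consists of those $w^*$ for which $\langle x_0-x,w^*\rangle>0$ on $[f<f(x_0)]$.

**Proposition 2.2.** *If $f(x_0)=g(y_0)=h(w_0)$, then*
$$\begin{aligned}
\partial^\circledast f(x_0)\cap\partial^\circledast g(y_0)&\subset\partial^\circledast h(w_0),\\
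\big(\partial^\circledast f(x_0)\cap\partial^*g(y_0)\big)\cup\big(\partial^*f(x_0)\cap\partial^\circledast g(y_0)\big)&\subset\partial^*h(w_0),\\
\partial^\nu f(x_0)\cap\partial^\nu g(y_0)&\supset\partial^\nu h(w_0).
\end{aligned}$$
*The first two inclusions are equalities if $x_0$, $y_0$ are not local minimizers of $f$, $g$ respectively. The third is an equality if the infimum defining $h$ is always attained.*

**Proof.** The claims on $\partial^\circledast$ follow from (2.1) and Lemma 2.1.

By (1.1), $w^*\in\partial^*h(w_0)$ means that $\langle x_0-x,w^*\rangle+\langle y_0-y,w^*\rangle>0$ on $[f<r]\times[g<r]$. When both terms are nonnegative, this holds exactly when one of them never vanishes. For the reverse inclusion, nonnegativity is supplied by Lemma 2.1(ii).

Finally, $C:=[f\le r]$ contains $x_0$ and $D:=[g\le r]$ contains $y_0$, so $N(C+D,w_0)=N(C,x_0)\cap N(D,y_0)$. Moreover $C+D\subset[h\le r]$, with equality under the attainment assumption. □

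## 3. The rule for lower subdifferentials

The *lower subdifferential* of Plastria [6] is
$$\partial^<f(x_0):=\{w^*\in X^*\mid\langle x_0-x,w^*\rangle\ge f(x_0)-f(x)\ \ \forall x\in[f<f(x_0)]\}.$$
It is taken to be empty at a point where the function is not finite. As in [5], we set $0\cdot\partial^<f(x_0):=N([f<f(x_0)],x_0)$ in all cases. The *harmonic sum* (see [4], [5]) is then
$$\partial^<f(x_0)\Diamond\partial^<g(y_0):=\bigcup_{\lambda\in[0,1]}\big(\lambda\,\partial^<f(x_0)\cap(1-\lambda)\,\partial^<g(y_0)\big).$$

**Lemma 3.1.**

(i) *Let $f(x_0)=r$ and $\lambda\ge0$. Then $F(s)\ge\lambda s$ for all $s>0$ if and only if $w^*\in\lambda\,\partial^<f(x_0)$.*

(ii) *One has $H(s)\ge s$ for all $s>0$ if and only if $h(w_0)=r$ and $w^*\in\partial^<h(w_0)$.*

**Proof.** (i) Both conditions say that $\langle x_0-x,w^*\rangle\ge\lambda s$ whenever $0<s<r-f(x)$.

(ii) If $h(w_0)<r$, then $H(s)\le0$ for small $s$. If $h(w_0)=r$, apply (i) to $h$. □

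Assertions (i)–(iii) below contain [5] Prop. 3.23, and (iv) extends the equality of [5] Cor. 3.25. We call $g$ *positively homogeneous* if $g(ty)=tg(y)$ for all $t>0$ and $y\in X$.

**Theorem 3.2.**

(i) *If $h(w_0)=f(x_0)>g(y_0)$ and $g$ is upper semicontinuous (u.s.c.) at $y_0$, then $x_0$ is a local minimizer of $f$ and $w_0$ is a local maximizer of $h$.*

(ii) *If $f(x_0)=g(y_0)$ and $w^*\in\partial^<f(x_0)\Diamond\partial^<g(y_0)$, then $h(w_0)=r$ and $w^*\in\partial^<h(w_0)$.*

(iii) *If $f(x_0)<g(y_0)$ and $w^*\in N([f<r],x_0)\cap\partial^<g(y_0)$, then $h(w_0)=r$ and $w^*\in\partial^<h(w_0)$.*

(iv) *Let $f(x_0)=g(y_0)=h(w_0)$, where $x_0$, $y_0$ are not local minimizers of $f$, $g$ respectively. Suppose that $g$ is positively homogeneous and that either* (a) *$f,g\ge0$ or* (b) *$r\le0$. Then*
$$\partial^<h(w_0)=\partial^<f(x_0)\Diamond\partial^<g(y_0).\tag{3.1}$$

**Proof.** (i) For $v$ near $0$ we have $g(y_0+v)<r$. Since $f(x_0-v)\vee g(y_0+v)\ge h(w_0)=r$, we get $f(x_0-v)\ge r$. Also $h(w_0+v)\le f(x_0)\vee g(y_0+v)=r$.

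(ii), (iii) By Lemma 3.1(i) and (2.1), there is $\lambda\in[0,1]$, equal to $0$ in case (iii), such that
$$F(s)\ge\lambda s,\qquad G(s)\ge(1-\lambda)s\qquad\forall s>0.\tag{3.2}$$
Adding gives $H(s)\ge s$, and Lemma 3.1(ii) applies.

(iv) In view of (ii) and Lemma 3.1(i), it suffices to establish (3.2) for a given $w^*\in\partial^<h(w_0)$. The two lemmas give
$$F(s)+G(s)\ge s,\qquad F,G\ge0,\qquad G(0_+)=0.$$
In case (a) we have $r>0$, since $y_0$ is not a minimizer. For $s\ge r$ we have $F(s)=G(s)=\infty$, so only $0<s<r$ matters. For such $s$, homogeneity gives $[g<r-s]=(r-s)[g<1]$, whence
$$G(s)=\langle y_0,w^*\rangle-(r-s)\sup_{g(y)<1}\langle y,w^*\rangle.$$
As $G(0_+)=0$, the supremum is finite and this affine function is linear: $G(s)=\beta s$ with $\beta\ge0$. Thus $F(s)\ge(1-\beta)s$ and $F(s)\ge0$, and (3.2) holds with $\lambda:=(1-\beta)\vee0$.

In case (b) we have $[g<r-s]=(s-r)[g<-1]$ for all $s>0$. The same argument gives $G(s)=\beta s$ for all $s>0$, and then (3.2). □

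**Corollary 3.3** ([5] Cor. 3.25). *Let $X$ be normed, $g=\|\cdot\|$ and $\inf f=0$. Suppose $x_0$ is not a local minimizer of $f$ and $h(w_0)=f(x_0)\vee\|y_0\|$. Then $f(x_0)\le\|y_0\|$, and (3.1) holds if $f(x_0)=\|y_0\|$.*

**Proof.** The inequality follows from Theorem 3.2(i). If $\|y_0\|=f(x_0)$, then $\|y_0\|>\inf f=0$. So $y_0$ is not a local minimizer of the norm, and Theorem 3.2(iv)(a) applies. □

Here $h$ is finite everywhere, so the standing assumption that $f(x_0)$ is finite is no restriction.

Profiles also show why (3.1) can fail without homogeneity: $F(s)/s$ and $G(s)/s$ may approach their infima at different places. We borrow the functions of [5] Example 3.17.

**Example 3.4.** Let $X=\mathbb R$, $f(x)=\sqrt{|x|}$, $g(y)=y^2$, $x_0=y_0=1$ and $w^*=4/7$. Both profiles are infinite for $s\ge1$. For $0<s<1$ and $u:=\sqrt{1-s}$,
$$\frac{F(s)}s=\frac47(1+u^2),\qquad\frac{G(s)}s=\frac4{7(1+u)}.$$
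The sum is at least $\frac47(2-u+u^2)\ge1$, so $h(2)=1$ and $w^*\in\partial^<h(2)$. The two infima add up to $6/7$, so no $\lambda$ satisfies (3.2).

## 4. Convolution with a function of the norm

In this section, except in Proposition 4.4, $X$ is normed, $\inf f=0$ and $g=\varphi\circ\|\cdot\|$. The function $\varphi:\mathbb R\to\mathbb R$ vanishes on $]-\infty,0]$ and is strictly increasing on $[0,\infty[$. We put
$$(f\vee\varphi)(x,t):=f(x)\vee\varphi(t),\qquad t_0:=\|y_0\|,\qquad\delta:=t_0\|w^*\|-\langle y_0,w^*\rangle\ge0.$$

Let $\Phi(s):=\inf\{(t_0-t)\|w^*\|\mid\varphi(t)<r-s\}$ be the profile of $\varphi$ at $t_0$ for the multiplier $\|w^*\|$. This infimum may be restricted to $t\ge0$. For such $t$, the infimum of $\langle y_0-y,w^*\rangle$ over $\|y\|\le t$ is $(t_0-t)\|w^*\|-\delta$. Therefore
$$G=\Phi-\delta.\tag{4.1}$$
If $r=\varphi(t_0)>0$, then $[g<r]$ is the open ball of radius $t_0$ about $0$, and so
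$$y_0\in\operatorname{cl}[g<r],\qquad G(0_+)=-\delta.\tag{4.2}$$

**Proposition 4.1** ([5] Prop. 3.24(i), (ii)). *Consider the condition*
$$(w^*,\|w^*\|)\in\partial^<(f\vee\varphi)(x_0,t_0),\qquad\langle y_0,w^*\rangle=t_0\|w^*\|.\tag{4.3}$$

(i) *If (4.3) holds, then $h(w_0)=r$ and $w^*\in\partial^<h(w_0)$.*

(ii) *Suppose $h(w_0)=r$, $x_0$ is not a local minimizer of $f$, and $\varphi$ is right-continuous at $t_0$. Then $f(x_0)\le\varphi(t_0)$. Every $w^*\in\partial^<h(w_0)$ is nonzero, lies in $N([f<r],x_0)$ and satisfies (4.3).*

**Proof.** The strict sublevel sets of $f\vee\varphi$ are products, so its profile at $(x_0,t_0)$ for $(w^*,\|w^*\|)$ is $F+\Phi=H+\delta$. By Lemma 3.1(i), condition (4.3) thus means that $\delta=0$ and $H(s)\ge s$ for all $s>0$. Lemma 3.1(ii) gives (i).

In (ii), $g$ is u.s.c. at $y_0$, so Theorem 3.2(i) gives $r=\varphi(t_0)\ge f(x_0)>0$. Let $w^*\in\partial^<h(w_0)$. Then $H(s)\ge s$, and $w^*\ne0$ because $[h<r]\neq\emptyset$ by (1.1). Lemma 2.1(ii) and (4.2) give $F\ge0$ and $\delta=0$. □

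**Remark 4.2.** Under the hypotheses of (ii), and when $f(x_0)<\varphi(t_0)$, [5] Prop. 3.24(iii) asserts that
$$\partial^<h(w_0)=N([f<r],x_0)\cap\partial^<g(y_0),\tag{4.4}$$
and that $\partial^<g(y_0)$ may be replaced by $\partial^<\varphi(t_0)\cdot\partial^<\|\cdot\|(y_0)$ on the right.

The replacement is correct. By (4.1), (4.2) and Lemma 3.1(i), $w^*\in\partial^<g(y_0)$ if and only if $\delta=0$ and $\|w^*\|\in\partial^<\varphi(t_0)$. For the norm itself this reads $\delta=0$ and $\|w^*\|\ge1$. It remains to note that $\partial^<\varphi(t_0)$ lies in $]0,\infty[$ and is stable under multiplication by numbers $\ge1$.

Relation (4.4), however, can fail.

**Example 4.3.** On $X=\mathbb R$ let $f(x)=|x|$ for $x\le1$, $f(x)=\infty$ for $x>1$, and $g(y)=\sqrt{|y|}$. Take $x_0=1$, $y_0=4$ and $w^*=2/5$, so that $f(x_0)=1<2=r$. We have $H(s)=\infty$ for $s\ge2$. For $0<s<2$ and $t:=2-s$,
$$H(s)=2-\tfrac25\big(\min(t,1)+t^2\big)\ge2-t=s.$$
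Indeed, $t+t^2\le2t$ on $[0,1]$, and $1+t^2-\frac52t=(t-2)(t-\frac12)\le0$ on $[1,2]$. Hence $h(5)=2$ and $w^*\in\partial^<h(5)$, and all the hypotheses in Remark 4.2 hold. But $w^*\notin\partial^<g(4)$, since $\langle4-0,w^*\rangle=8/5<g(4)-g(0)$.

The error arises on putting $x=x_0$ in the proofs of [5] Prop. 3.14(ii) and Prop. 3.20. That substitution bounds $\langle y-y_0,w^*\rangle$ by $(f(x_0)\vee g(y))-r$, not by $g(y)-r$. The following substitute holds in the general setting of Section 2.

**Proposition 4.4.** *Suppose $f(x_0)<g(y_0)=h(w_0)$ and $y_0$ is not a local minimizer of $g$. Put $K:=N([f<r],x_0)$ and $\tilde g(y):=g(y)\vee f(x_0)$. Then*
$$K\cap\partial^<g(y_0)\subset\partial^<h(w_0)\subset K\cap\partial^<\tilde g(y_0).$$
*If $g$ is convex, then (4.4) holds.*

**Proof.** The first inclusion is Theorem 3.2(iii). Let $w^*\in\partial^<h(w_0)$ and $d:=r-f(x_0)$. Since $x_0\in[f<r]$, Lemma 2.1(ii) gives $w^*\in K$. For $s<d$, the choice $x=x_0$ gives $F(s)\le0$, hence $G(s)\ge s$. The profile of $\tilde g$ equals $G$ on $]0,d[$ and $\infty$ elsewhere, so $w^*\in\partial^<\tilde g(y_0)$.

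Now let $g$ be convex and $s>0$. Choose $\theta\in\,]0,1[$ with $\theta s<d$. If $g(y)<r-s$, then $g(y_0+\theta(y-y_0))<r-\theta s$. Therefore $\theta G(s)\ge G(\theta s)\ge\theta s$, and $w^*\in\partial^<g(y_0)$. □

## 5. The rule for incident derivatives

We return to the setting of Section 2. The *incident derivative* of $f$ at $x_0$ is
$$p(u):=f^i(x_0,u):=\sup_U\ \limsup_{t\searrow0}\ \inf_{u'\in U}\frac{f(x_0+tu')-f(x_0)}t,$$
where $U$ runs over the neighborhoods of $u$. It is positively homogeneous, and $p(0)\in\{0,-\infty\}$. Following [3] and [5], put $\partial^{\prec i}f(x_0):=\partial^<p(0)$, the convention on multiplication by $0$ being applied to $p$. Let $q:=g^i(y_0,\cdot)$.

At a local minimizer of $f$ one has $p\ge0$, hence $\partial^{\prec i}f(x_0)=X^*$. Thus [5] Prop. 5.8(i) follows from Theorem 3.2(i).

Part (ii) of that proposition assumes that $f,g$ are quasiconvex and calm at $x_0,y_0$. Calmness means that the lower Hadamard derivative vanishes in the direction $0$. As that derivative minorizes the incident one, calmness implies $p(0)=q(0)=0$. This is all we need of the two assumptions.

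**Proposition 5.1.** *Let $f(x_0)=g(y_0)=h(w_0)$ and $p(0)=q(0)=0$. Suppose $0$ belongs to both or to neither of $\partial^{\prec i}f(x_0)$ and $\partial^{\prec i}g(y_0)$. Then*
$$\partial^{\prec i}h(w_0)\subset\partial^{\prec i}f(x_0)\Diamond\partial^{\prec i}g(y_0).$$

**Proof.** If $0$ belongs to both sets, then $p,q\ge0$ and the right-hand side is $X^*$. Otherwise $p$ and $q$ both take negative values. By homogeneity, $0$ is then a local minimizer of neither.

Put $k:=h^i(w_0,\cdot)$ and $m:=p\Diamond q$. We first check that $k\le m$. Let $a>p(u)\vee q(v)$ be real and let $W$ be a neighborhood of $u+v$. Choose neighborhoods $U$ of $u$ and $V$ of $v$ with $U+V\subset W$. For every small $t>0$ there are $u'\in U$ and $v'\in V$ with
$$h(w_0+t(u'+v'))\le f(x_0+tu')\vee g(y_0+tv')<r+ta.$$
Hence $k(u+v)\le a$, which proves $k\le m$.

Let $w^*\in\partial^<k(0)$. Then $k(0)$ is finite, so $0=k(0)\le m(0)\le p(0)\vee q(0)=0$. Whenever $m(w)<0$ we have $\langle w,w^*\rangle\le k(w)\le m(w)$, so $w^*\in\partial^<m(0)$. Theorem 3.2(iv)(b), applied to $p$ and $q$ at the origin, gives $w^*\in\partial^<p(0)\Diamond\partial^<q(0)$. □

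## References

[1] J.-P. Crouzeix: Contributions à l'étude des fonctions quasiconvexes, Thèse d'État, Université de Clermont-Ferrand (1977).

[2] H. J. Greenberg, W. P. Pierskalla: Quasi-conjugate functions and surrogate duality, Cahiers Centre Études Rech. Opér. 15 (1973) 437–448.

[3] J.-P. Penot: Are generalized derivatives useful for generalized convex functions?, in: Generalized Convexity, Generalized Monotonicity, J.-P. Crouzeix et al. eds., Kluwer, Dordrecht (1998) 3–59.

[4] J.-P. Penot, C. Zălinescu: Harmonic sum and duality, J. Convex Analysis 7 (2000) 95–113.

[5] J.-P. Penot, C. Zălinescu: Elements of quasiconvex subdifferential calculus, J. Convex Analysis 7 (2000) 243–269.

[6] F. Plastria: Lower subdifferentiable functions and their minimization by cutting planes, J. Optim. Theory Appl. 46 (1985) 37–53.

[7] A. Seeger, M. Volle: On a convolution operation obtained by adding level sets: classical and new results, RAIRO Rech. Opér. 29 (1995) 131–154.

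[8] M. Volle: Duality for the level sum of quasiconvex functions and applications, ESAIM Control Optim. Calc. Var. 3 (1998) 329–343.
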